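# Bayesian computation with intractable normalizing constants: a strong law under irreducibility alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé, Lartillot and Robert sample a posterior with an intractable normalizing constant by a Metropolis–Hastings chain whose target is rebuilt at every step from a Wang–Landau estimate of that constant. They proved a strong law of large numbers for bounded functions, assuming a compact parameter space, a bounded energy and a uniformly ergodic chain. We show that, for the same algorithm, the strong law holds on an arbitrary parameter space and for every integrable function, if and only if the exact Metropolis–Hastings kernel is irreducible. No drift condition, spectral gap or rate of convergence is required of that kernel. The remaining assumptions concern the auxiliary sampler, and on a finite sample space they do not restrict the model. An example shows that uniform consistency of the estimated constant is not enough for this conclusion.

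## 1. Introduction

Many models for images, networks and spatial data specify the likelihood only up to a factor that depends on the parameter. The observation $x_0$ has density $f_\theta(x)=e^{E(x,\theta)}/Z(\theta)$ with respect to a measure $\lambda$ on a space $\mathcal X$, and $Z(\theta)$ cannot be computed. For a prior density $\mu$ on $\Theta$, the posterior is
$$\pi(\theta)\propto e^{E(x_0,\theta)}\mu(\theta)/Z(\theta).\tag{1}$$
The Metropolis–Hastings kernel $Q$ for $\pi$ cannot be run, because its acceptance probability involves $Z$.

Møller et al. (2006) and Murray et al. (2006) eliminate $Z$ by exact draws from $f_\theta$. Atchadé, Lartillot and Robert (2008), hereafter ALR, avoid exact draws. They estimate the whole function $Z$ with a version of the Wang–Landau algorithm of Atchadé and Liu (2010), and use the current estimate in the acceptance probability. Their main theorem is a strong law for bounded functions. It assumes that $\Theta$ is compact, that $E$ is bounded, and that the proposal satisfies a Doeblin condition. A related sampler is due to Liang et al. (2016), and Haran et al. (2026) survey the field.

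The general theory of adaptive Monte Carlo has since advanced, but its laws of large numbers still use quantitative control of the kernels. Roberts and Rosenthal (2007) assume containment, and Atchadé and Fort (2010) a subgeometric drift, both for a fixed target. For a moving target, the closest result is that of Fort, Moulines and Priouret (2011). It requires a geometric drift condition and covers functions dominated by the drift function. Lau and Yano (2026) obtain a strong law for inhomogeneous chains under drift and Doeblin conditions. Hofstadler and Rudolf (2026) bound the error for posteriors of the form (1) under simultaneous Wasserstein contraction and increasingly rare adaptation. By contrast, the exact chain needs only irreducibility to satisfy the strong law for all of $L^1(\pi)$ (Tierney, 1994).

In this paper we close this gap for the ALR algorithm, without modifying it. The difficulty is that a reversible chain whose invariant measure keeps changing can be driven to infinity (Huang and Kumagai, 2016; see also Saloff-Coste and Zúñiga, 2010). We show that this can happen to the ALR sampler itself if the step sizes decrease too slowly. With square-summable step sizes, we prove that the sampler produces only a finite amount of entropy over its whole run, outside an event of small probability. We then deduce an $L^1$ ergodic theorem from this bound.

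Several tools are borrowed. The Poisson decomposition of the auxiliary noise follows Benveniste et al. (1990) and Andrieu and Moulines (2006). Convergence of Wang–Landau weights is known in related settings (Atchadé and Liu, 2010; Fort et al., 2015). The control of Dirichlet forms by entropy production goes back to Guo et al. (1988), and forward–backward martingales to Lyons and Zheng (1988). The obstacle problem in Section 6.4 is a variational relative of the filling scheme of Chacon and Ornstein (1960).

Section 2 recalls the algorithm and Section 3 states the theorem. Examples are given in Section 4 and concluding remarks in Section 5. The proofs occupy Sections 6 and 7.

## 2. Sampling with an estimated normalizing constant

Both $\mathcal X$ and $\Theta$ carry countably generated $\sigma$-fields and $\sigma$-finite measures, $\lambda$ and $d\theta$. The function $E$ is finite and measurable, and the posterior is proper. Fix points $\theta^{(1)},\dots,\theta^{(d)}$ and write $f_i=f_{\theta^{(i)}}$. Let $P_i$ be a Markov kernel leaving $f_i$ invariant. Let $\kappa=(\kappa_1,\dots,\kappa_d)$ be nonnegative measurable functions on $\Theta$ with sum one, and let $p(\theta,\theta')$ be a proposal density.

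**Algorithm 2.1** (ALR). Start from any $(X_0,I_0,c_0,\theta_0)$ with $\pi(\theta_0)>0$. At time $n$:

1. Draw $X_{n+1}\sim P_{I_n}(X_n,\cdot)$.
2. Draw $I_{n+1}=i$ with probability $w_i\propto e^{E(X_{n+1},\theta^{(i)})-c_n(i)}$.
3. Set $c_{n+1}(i)=c_n(i)+\gamma_nw_i$ for every $i$.
4. Draw $\theta_{n+1}\sim Q_{n+1}(\theta_n,\cdot)$.

Here $Q_n$ is the Metropolis–Hastings kernel with proposal $p$ for the target (1), with $Z$ replaced by
$$Z_n(\theta)=\sum_{i=1}^d\frac{\kappa_i(\theta)e^{c_n(i)}}{N_n(i)}\sum_{k=1}^ne^{E(X_k,\theta)-E(X_k,\theta^{(i)})}\mathbf 1_{\{I_k=i\}},\qquad N_n(i)=\sum_{k=1}^n\mathbf 1_{\{I_k=i\}}.$$
We take $0/0=0$. Step 4 is skipped as long as the estimate has a zero, which can happen only before every label has been drawn.

**Remark 2.1.**

1. We call $(X_n,I_n,c_n)$ the auxiliary process and denote its filtration by $(\mathcal G_n)$. The step sizes will be adapted to $(\mathcal G_n)$. Given $\mathcal G_\infty$, the sequence $(\theta_n)$ is then an inhomogeneous Markov chain.

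2. Put $r_i(x,\theta)=f_\theta(x)/f_i(x)$. Let $\bar r_{n,i}(\theta)$ be the average of $r_i(X_k,\theta)$ over those $1\le k\le n$ with $I_k=i$. Let $a_n$ be the vector $(c_n(i)-\log Z(\theta^{(i)}))_i$, centred to have sum zero. Up to a factor free of $\theta$, the ratio $Z_n/Z$ equals
$$\zeta_n(\theta)=\sum_i\kappa_i(\theta)e^{a_n(i)}\bar r_{n,i}(\theta).\tag{2}$$
The accepted moves of $Q_n$ therefore have density
$$q_n(\theta,\theta')=\min\Big\{p(\theta,\theta'),\ \frac{\pi(\theta')\zeta_n(\theta)}{\pi(\theta)\zeta_n(\theta')}\,p(\theta',\theta)\Big\}.\tag{3}$$
The corresponding density $q$ for $Q$ is obtained by setting $\zeta_n=1$.

## 3. Convergence analysis

The first three assumptions concern the auxiliary process and its importance weights.

**(B1)** *There are $V:\mathcal X\to[1,\infty)$, $\rho<1$ and $b<\infty$ such that $P_iV\le\rho V+b$ for all $i$. For each $r$ there is an $m\ge1$ such that the measures $P_1^m(x,\cdot)$, $V(x)\le r$, dominate a common nonzero measure.*

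**(B2)** *We have $r_i(x,\theta)\le V(x)^{1/2}$ for all $x,\theta,i$. There are $\epsilon>0$ and finitely many sets $\mathcal X_l$ with $\lambda(\mathcal X_l)>0$ such that each function $r_i(\cdot,\theta)$ is at least $\epsilon$ on one of them.*

**(B3)** *The sequence $(\gamma_n)$ is positive, nonincreasing and $(\mathcal G_n)$-adapted, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ a.s.*

**Remark 3.1.**

1. If $\mathcal X$ is finite and $P_1$ is irreducible and aperiodic, then (B1) and (B2) hold for **every** energy and **every** parameter space. Take $V$ constant and let the $\mathcal X_l$ be the singletons.
2. If $E$ is bounded, as ALR assume, (B2) holds with the single set $\mathcal X$ after rescaling $V$.
3. Unbounded energies on general spaces are allowed. For instance, the second part of (B2) holds whenever $\Theta$ is a compact metric space and $f_\theta(x)$ is continuous in $\theta$. Indeed, for each $\theta'$ the sets $\{x:\min_i\inf_{\operatorname{dist}(\theta,\theta')<1/k}r_i(x,\theta)\ge1/k\}$ increase to $\mathcal X$, and one takes a finite subcover.

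The only assumption on the exact kernel is the following.

**(B4)** *$Q$ is $\pi$-irreducible: $\sum_{k\ge0}Q^k(\theta,A)>0$ whenever $\pi(\theta)>0$ and $\pi(A)>0$.*

**Theorem 3.1.** *Assume (B1)–(B4). For every initial state and every measurable $h:\Theta\to\mathbb R$ with $\pi(|h|)<\infty$,*
$$\frac1n\sum_{k=1}^nh(\theta_k)\longrightarrow\pi(h)\qquad\text{a.s.}\tag{4}$$
*If $Q$ is also aperiodic, the law of $\theta_n$ given $\mathcal G_\infty$ converges a.s. to $\pi$ in total variation. Conversely, if (4) holds for all bounded $h$ and all initial states, then (B4) holds.*

*Proof.* See Section 6. ∎

**Remark 3.2.**

1. The theorem removes three hypotheses of ALR: compactness of $\Theta$, the Doeblin condition on $p$, and boundedness of $h$. It also relaxes boundedness of $E$ to (B2).
2. Two conditions on the auxiliary process are more specific than theirs. ALR ask that each $P_i$ be geometrically ergodic and quote the convergence of $c_n$. We use one drift function for all $i$, which is no restriction on a finite space, and we prove the convergence. We also take the step sizes to be monotone and determined by the auxiliary process. Section 4.2 shows that some such restriction is needed in their setting too.

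## 4. Examples

### 4.1 Ising models and social networks

Ising, Potts and exponential random graph models have finite sample spaces. Use Gibbs samplers for the $P_i$, a Gaussian random walk proposal, and step sizes proportional to $n^{-0.7}$ as in ALR. Theorem 3.1 then applies to every prior density on Euclidean space that gives a proper posterior. Every posterior moment that exists is estimated consistently, and the parameter need not be confined to a box.

No rate of convergence is available in this generality. Let $E(x,\theta)$ be $\theta$ times the number of triangles of the graph $x$, and let $x_0$ have no triangle. The likelihood has a positive limit as $\theta\to-\infty$, so $\pi$ inherits the left tail of the prior. If the proposal has steps of length at most one, the total variation distance from $Q^n(0,\cdot)$ to $\pi$ is at least $\pi((-\infty,-n))$. This excludes geometric ergodicity for a Cauchy prior, and every polynomial rate for a prior with logarithmic tails.

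### 4.2 Uniform consistency is not enough

Let $\mathcal X=\{0,1\}$ and $\Theta=\{1,2,\dots\}$. Take $f_\theta=(2/3,1/3)$ for even $\theta$ and $f_\theta=(1/3,2/3)$ for odd $\theta$, with a prior such that $\pi(\theta)\propto\theta^{-2}$. Let $\theta^{(1)}=2$, $\theta^{(2)}=1$ and $P_i(x,\cdot)=f_i$. Let $\kappa_1$ and $\kappa_2$ be the indicators of the even and odd integers. Propose $\theta+1$, $\theta$, $\theta-1$ with probabilities $1/2$, $1/4$, $1/4$, rejecting $0$. Then (B1), (B2) and (B4) hold. With $\gamma_n=(n+1)^{-\alpha}$, Theorem 3.1 applies for $1/2<\alpha\le1$.

**Proposition 4.1.** *If $0<\alpha<1/4$, then $\sup_\theta|\zeta_n(\theta)-1|\to0$ a.s., but $\theta_n\to\infty$ with positive probability.*

*Proof.* See Section 7. ∎

The same auxiliary process explains Remark 3.2(2). Condition (A3) of ALR (2008) permits $\gamma_n=(n+1)^{-1}$ when $X_{n+1}=0$ and $\gamma_n=(n+1)^{-2}$ otherwise. The steps of the second kind are summable. Those of the first kind drive $a_n(1)-a_n(2)$ to $\log2$, whereas the correct value is $0$.

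## 5. Conclusion

Under (B1)–(B3), the ALR sampler satisfies the strong law for the same posteriors, proposals and test functions as the exact Metropolis–Hastings chain. As in the theorem of ALR, the proposal is fixed, and tuning it from the output $(\theta_n)$ is not covered. We have not determined what happens for step sizes $n^{-\alpha}$ with $1/4\le\alpha\le1/2$.

## 6. Proof of Theorem 3.1

The letters $C,c$ denote deterministic positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total mass norm of a signed measure. Set
$$\beta_n=\gamma_n+(n+1)^{-3/5},\qquad V_n=V(X_n)+V(X_{n+1})+V(X_{n+2}),\qquad\delta_n=\beta_nV_n^{1/2}.$$

### 6.1 The auxiliary process

Define probability vectors by $w_i(x,a)\propto f_i(x)e^{-a(i)}$ and $\bar w_i(a)\propto e^{-a(i)}$. Let $Y_n=(X_n,I_n)$. Given $\mathcal G_n$, the law of $Y_{n+1}$ is $R_{a_n}(Y_n,\cdot)$, where
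$$R_a((x,i),(dx',j))=P_i(x,dx')w_j(x',a).$$
This kernel leaves $\Lambda_a(dx,i)=\bar w_i(a)f_i(x)\lambda(dx)$ invariant, and $\Lambda_a(w(\cdot,a))=\bar w(a)$. With $\xi_n=w(X_{n+1},a_n)-\bar w(a_n)$,
$$a_{n+1}=a_n+\gamma_n\big(\bar w(a_n)-d^{-1}\mathbf 1+\xi_n\big),\qquad|a_{n+1}-a_n|\le\gamma_n.\tag{5}$$

**Lemma 6.1.** *Almost surely, $\sum\delta_n^2<\infty$, $\limsup n^{-1}\sum_{k\le n}V(X_k)^{1/2}\le C$, and $\limsup|a_n|<A$ for a deterministic $A$.*

*Proof.* The Robbins–Siegmund (1971) theorem states that if nonnegative adapted sequences satisfy $\mathbb E[x_{n+1}|\mathcal G_n]\le x_n-y_n+z_n$ and $\sum z_n<\infty$ a.s., then $\sum y_n<\infty$ a.s. Since
$$\mathbb E[\beta_n^2V(X_{n+1})|\mathcal G_n]\le\rho\beta_{n-1}^2V(X_n)+b\beta_n^2,$$
it gives $\sum\beta_n^2V(X_{n+1})<\infty$. The terms of $\sum\delta_n^2$ with $X_n$ follow by monotonicity, and those with $X_{n+2}$ by conditioning on $\mathcal G_{n+1}$.

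Let $t_k=\gamma_k$ or $t_k=1/(k+1)$. The martingale $\sum t_k\big(\sqrt V(X_{k+1})-P_{I_k}\sqrt V(X_k)\big)$ converges, $t_k\sqrt V(X_k)\to0$, and $P_i\sqrt V\le\sqrt{\rho V}+\sqrt b$. Because $t_k$ is nonincreasing, it follows that
$$\sum_{k=m}^nt_k\sqrt V(X_{k+1})\le C\sum_{k=m}^nt_k+o(1)\tag{6}$$
as $m\to\infty$, uniformly in $n\ge m$. Taking $t_k=1/(k+1)$ on dyadic ranges proves the second claim.

The function $a\mapsto\log\sum_if_i(x)e^{-a(i)}$ is convex with gradient $-w(x,a)$. For $a$ of sum zero, (B2) therefore gives
$$\langle a,w(x,a)\rangle\le\min_ia(i)+\log\big(d\sqrt V(x)\big)\le-\frac{|a|}{2d}+C\sqrt V(x).$$
By (5) and (6),
$$|a_{n+1}|^2\le|a_m|^2+\sum_{k=m}^n\gamma_k(C-|a_k|/d)+o(1).$$
Since $\sum\gamma_k=\infty$, we have $|a_k|\le dC+1$ infinitely often. Applying the inequality just after the last such time before $n$ proves the third claim. ∎

In particular $V_n=o(\gamma_n^{-2})$. We shall use this together with monotonicity in the form
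$$V_n^{1/8}=o(\gamma_n^{-1/4}),\qquad\sum_n(\gamma_n-\gamma_{n+2})\gamma_n^{-1/2}<\infty.\tag{7}$$

The next lemma solves Poisson's equation for $R_a^2$ instead of $R_a$. The resulting lag of two is what allows $Q$ to be periodic or nearly so.

**Lemma 6.2.** *Let $0<\alpha\le1/2$. Let $\varphi_a(y,\theta)$ be measurable, with $\Lambda_a\varphi_a(\cdot,\theta)=0$, $|\varphi_a|\le CV^\alpha$ and $|\varphi_a-\varphi_{a'}|\le C|a-a'|V^\alpha$. Write $\varphi_n=\varphi_{a_n}(Y_{n+1},\cdot)$.*

*(a) We have*
$$\varphi_n=M_{n+1}+M'_{n+2}+U_n-U_{n+2}+\varepsilon_n.$$
*All five terms are bounded by $CV_n^\alpha$. For each $\theta$, $M_{n+1}$ and $M'_{n+2}$ are martingale differences with conditional variances at most $CV_n^{2\alpha}$. Almost surely, $\sup_\theta|\varepsilon_n|\le C\gamma_nV_n^\alpha$ for all large $n$.*

*(b) Suppose $\sum\bar m_n^2V_n^{2\alpha}<\infty$ a.s. If $m_n$ are adapted signed measures on $\Theta$ with $\|m_n\|\le\bar m_n$, then*
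$$|m_n(\varphi_n)-\tau_n|\le C\|m_{n+2}-m_n\|V_n^\alpha,$$
*where $\sum\tau_n$ converges a.s. The supremum of its partial sums, in absolute value, is bounded in probability uniformly over all such $(m_n)$.*

When $\varphi$ does not depend on $\theta$, the $m_n$ are simply numbers.

*Proof.* Let $|a|\le A$. By (B2), $w_1(x,a)\ge cV(x)^{-1/2}$. Fix $r$. From $\{V\le r\}$, any $P_i$ moves into $\{V\le2(r+b)\}$ with probability at least $1/2$. So for some $m$ the laws $P_iP_1^m(x,\cdot)$, $V(x)\le r$, share a common mass $\eta>0$. By the drift condition, discarding the paths that leave a sufficiently large level set of $V$ costs each of them at most $\eta/4$. On the remaining paths, the probability of drawing the label 1 at all $m+1$ steps is bounded below. Hence any two of the laws $R_a^{m+1}(y,\cdot)$, $V(y)\le r$, share a mass bounded below uniformly in $a$.

We now use Harris' theorem (Douc et al., 2018, Chapters 18–19). It states that if $RU\le\rho'U+b'$ with $U\geq 1$ and $\rho'<1$, and any two laws $R(y,\cdot)$ with $U(y)\le4b'/(1-\rho')$ share a mass $\eta'>0$, then $R^n$ converges geometrically in the $U$-weighted supremum norm. The constants depend only on $\rho',b',\eta'$.

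Apply this to $R_a^{m+1}$ and $U=V^\alpha$, whose drift constants can be chosen independently of $m$. It shows that $I-R_a^2+\Lambda_a$ has a uniformly bounded inverse in that norm. This operator is Lipschitz in $a$. Thus $G_a=(I-R_a^2+\Lambda_a)^{-1}\varphi_a$ is bounded and Lipschitz in $a$ in the same norm, and $G_a-R_a^2G_a=\varphi_a$. Put $G_a=0$ for $|a|>A$, and
$$U_n=R_{a_n}G_{a_n}(Y_n),\qquad M_{n+1}=G_{a_n}(Y_{n+1})-U_n,\qquad M'_{n+1}=R_{a_n}G_{a_n}(Y_{n+1})-R_{a_n}^2G_{a_n}(Y_n).$$
Part (a) follows from the Lipschitz bound and Lemma 6.1.

For (b), take
$$\tau_n=m_n(M_{n+1}+M'_{n+2}+\varepsilon_n)+m_n(U_n)-m_{n+2}(U_{n+2}).$$
The two local martingales have predictable variation at most $C\sum\bar m_n^2V_n^{2\alpha}$. This gives their convergence, and stopping and Doob's inequality give the uniform bound in probability. The series $\sum\bar m_n\sup_\theta|\varepsilon_n|$ converges by Cauchy–Schwarz. The last two terms telescope, and $\bar m_nV_n^\alpha\to0$. ∎

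Call each time interval $\{n:2^{-j-1}<\gamma_n\le2^{-j}\}$, $j\in\mathbb Z$, a *stage*. Let $n_*$ be the first time in the stage of $n$, and put $\chi_n=\exp(-\sum_{n_*\le k<n}\gamma_k)$. The last claim of the next lemma deals with abrupt drops in the step size.

**Lemma 6.3.** *Almost surely, $a_n\to0$, $\sum\gamma_n|a_n|^2<\infty$ and $\sum\gamma_n\chi_n|a_n|<\infty$.*

*Proof.* The function $\log\sum e^{-a(i)}$ is strongly convex on bounded sets of vectors of sum zero. Hence, for large $n$,
$$|a_{n+1}|^2\le(1-c\gamma_n)|a_n|^2+2\gamma_n\langle a_n,\xi_n\rangle+\gamma_n^2.\tag{8}$$
The series $\sum\gamma_n\langle a_n,\xi_n\rangle$ converges, by Lemma 6.2(b) with $\alpha=1/8$ and (7). Summing (8) shows that $|a_n|$ converges and that $\sum\gamma_n|a_n|^2<\infty$. The limit must then be $0$.

Let $\Gamma_n=\sum_{k<n}\gamma_k\chi_k$. The last claim is clear if $\Gamma_n$ is bounded, so suppose $\Gamma_n\to\infty$. Each stage adds at most $1+\gamma_0$ to $\Gamma_n$, so $\Gamma_{n+1}=O(\log(1/\gamma_n))$. Thus $\omega_n=(1+\Gamma_n)^4$ satisfies
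$$\omega_{n+1}=O(\gamma_n^{-1/4}),\qquad\omega_{n+1}=\omega_n(1+o(\gamma_n)).$$
For the adapted sequence $m_n=\omega_{n+1}\gamma_na_n$, (7) gives
$$|m_n|^2V_n^{1/4}=O(\gamma_n|a_n|^2),\qquad|m_{n+2}-m_n|V_n^{1/8}=O\big((\gamma_n-\gamma_{n+2})\gamma_n^{-1/2}+\gamma_n^{3/2}\big).$$
By (8) and Lemma 6.2(b), $z_n=\omega_n|a_n|^2$ satisfies $z_{n+1}\le(1-c\gamma_n)z_n+\tau_n'+o(\gamma_n)$, with $\sum\tau_n'$ convergent. Adding the tail $\sum_{k\ge n}\tau'_k$ to $z_n$ removes $\tau_n'$ from this recursion, so $z_n\to0$. Therefore $|a_n|=o((1+\Gamma_n)^{-2})$. The claim follows because $\sum(\Gamma_{n+1}-\Gamma_n)(1+\Gamma_n)^{-2}<\infty$. ∎

Put $e_n(\theta)=\max_i|\bar r_{n,i}(\theta)-1|$.

**Lemma 6.4.** *There is a deterministic $B$ such that, almost surely, for all large $n$ and all $i,\theta$,*
$$|a_n|\le1,\quad\gamma_n\le\tfrac12,\quad N_n(i)\ge\frac n{2d},\quad\frac1B\le\bar r_{n,i}(\theta),\,\zeta_n(\theta)\le B,\quad\pi\big(e^{n^{4/5}e_n^2/B}\big)\le n^3.\tag{9}$$

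*Proof.* For bounded $F$, apply Lemma 6.2(b) to $\varphi_a=F-\Lambda_aF$ and $m_n=1/(n+1)$. Kronecker's lemma gives $n^{-1}\sum_{k\le n}F(Y_k)\to\Lambda_0F$. So $N_n(i)/n\to1/d$, and each set $\mathcal X_l\times\{i\}$ is visited with positive frequency. With (B2) and Lemma 6.1, this proves all the bounds but the last.

Apply Lemma 6.2(a), with $\alpha=1/2$, to
$$\varphi^i((x,j),\theta)=\mathbf 1_{\{j=i\}}(r_i(x,\theta)-1),$$
which is centred under every $\Lambda_a$. Lemma 6.1 gives $\sum_{k<n}V_k=o(n^{6/5})$ and $\sum_{k<n}\delta_k=O(\sqrt n)$. Hence $N_n(i)(\bar r_{n,i}-1)$ is the sum of two martingales and a term that is $o(n^{3/5})$ uniformly in $\theta$. For either martingale $\mathcal M_n(\theta)$, the sum $\mathcal V_n(\theta)$ of its quadratic and predictable variations is uniformly $o(n^{6/5})$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E\exp(t\mathcal M_n-t^2\mathcal V_n/2)\le1$ for all real $t$ (compare Delyon, 2009). Integrating over $t\sim N(0,n^{-6/5})$, as in de la Peña et al. (2004), yields
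$$\mathbb E\big[\exp(n^{-6/5}\mathcal M_n^2/4);\ \mathcal V_n\le n^{6/5}\big]\le\sqrt2.$$
By Fubini's theorem, Markov's inequality and Borel–Cantelli, $\pi(\exp(n^{-6/5}\mathcal M_n^2/4))\le n^2$ for all large $n$. The last bound in (9) follows for $B\ge96d^2$. ∎

### 6.2 A killed chain

Let $\Omega_N$ be the event that (9) holds for all $n\ge N$, so that $\mathbb P(\Omega_N)\to1$. Fix $N\ge2$, $K_0\ge1$ and $K\ge\max(K_0,eB)$. Until Section 6.4, constants do not depend on these three numbers. We work on $\Omega_N$. To keep them adapted, the random measures below are set to zero from the first $n\ge N$ at which (9) fails.

Write $\nabla y(\theta,\theta')=y(\theta')-y(\theta)$. Let $\pi_n=\pi/\zeta_n$, which is not normalized. The measures
$$W=\pi(d\theta)q(\theta,\theta')d\theta',\qquad W_n=\pi_n(d\theta)q_n(\theta,\theta')d\theta',\qquad S_n=\pi_n(d\theta)Q_n(\theta,d\theta')$$
are symmetric, and $S_n-W_n$ is carried by the diagonal. Since $|\bar r_{n+1,i}-\bar r_{n,i}|\le C\delta_n$, equations (2), (3) and (9) give
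$$B^{-1}W\le W_n\le BW,\qquad|\zeta_{n+1}-\zeta_n|\le C\delta_n,\qquad|q_{n+1}-q_n|\le C\delta_nq.\tag{10}$$

We kill the chain so that its density never exceeds $K$. Given $\mathcal G_\infty$, the law of $\theta_N$ on the event that some proposal has been accepted has a $\mathcal G_N$-measurable density $u$ with respect to $\pi$. Set $u_N=u\wedge K_0$ and, for $n>N$,
$$v_n=\zeta_nu_{n-1},\qquad g_n=Q_nv_n,\qquad u_n=(g_n/\zeta_n)\wedge K.$$
Put $\nu_n=u_n\pi$. By reversibility, $\nu_{n-1}=v_n\pi_n$ and $\nu_{n-1}Q_n=g_n\pi_n$.

At time $N$, kill the chain if no proposal has been accepted, and otherwise keep it with probability $(u_N/u)(\theta_N)$. At time $n>N$, keep it with probability $(\zeta_nu_n/g_n)(\theta_n)$. Let $\mathcal A_n$ be the event of survival to time $n$. Then
$$\mathbb P(\theta_n\in\cdot\,,\ \mathcal A_n\mid\mathcal G_\infty)=\nu_n.$$
The mass lost at time $n$ is $\ell_n=\nu_{n-1}(\Theta)-\nu_n(\Theta)$, and $\sum\ell_n\le1$. Define also
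$$D_n=\int\big(\sqrt{v_n(\theta)}-\sqrt{g_n(\theta')}\big)^2dS_n,\qquad s_n=v_n+g_n,\qquad\hat\nu_n=s_n\pi_n,\qquad\eta_n=\hat\nu_n\big((\zeta_n-1)^2\big).$$

Both $\nu_n$ and $\hat\nu_n$ have mass at most 2 and are bounded by $CK\pi$. Use the inequality $x\le t+e^{x-t}$ with $x=n^{4/5}e_n^2/B$ and $t=\log(Kn^3)$. With (9) and $|\zeta_n-1|\le C(|a_n|+e_n)$, it gives
$$\nu_n(e_n^2)\le Cn^{-4/5}\log(Kn),\qquad\eta_n\le C|a_n|^2+Cn^{-4/5}\log(Kn).\tag{11}$$

Consider the entropy $H_n=\nu_n(\log(\zeta_nu_n))$. It satisfies $H_n\ge-B$ and $H_N\le\log(BK_0)$. Changing the target, moving and killing affect it as follows:
$$\begin{aligned}
\pi_n(v_n\log v_n)-H_{n-1}&=\nu_{n-1}\big(\log(\zeta_n/\zeta_{n-1})\big),\\
\pi_n(v_n\log v_n)-\pi_n(g_n\log g_n)&\ge D_n,\\
\pi_n(g_n\log g_n)-H_n&\ge\ell_n\log(K/B).
\end{aligned}$$
The second line integrates $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ against $S_n$. The third holds because $(x\log x)'\ge\log(K/B)$ for $x\ge K/B$. Summing, for every $T>N$,
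$$\sum_{n=N+1}^T\big(D_n+\ell_n\log(K/B)\big)\le B+\log(BK_0)+\sum_{n=N}^{T-1}\nu_n\big(\log(\zeta_{n+1}/\zeta_n)\big).\tag{12}$$

To bound the last sum, we show that the law of the chain cannot change much without producing entropy.

**Lemma 6.5.** *For $n>N$,*
$$\|\nu_{n+1}-\nu_{n-1}\|\le2\sqrt{D_n}+C\delta_n+\ell_n+\ell_{n+1}.\tag{13}$$
*For $N<r<t$, with $\mathcal D=\sum_{n=r}^t(D_n+\delta_n^2+\ell_n)$,*
$$\|\hat\nu_t-\hat\nu_r\|^2\le C\big(\mathcal D+(t-r)(D_r+D_t)+\eta_r+\eta_t\big).\tag{14}$$

*Proof.* By Cauchy–Schwarz,
$$\|\nu_{n-1}Q_n^2-\nu_{n-1}\|\le\int|g_n(\theta')-v_n(\theta)|\,dS_n\le2\sqrt{D_n}.$$
Together with (10), this gives (13).

For (14), compare the lengths of the plane vectors $(\sqrt{v_n},\sqrt{g_n})(\theta)$ and $(\sqrt{g_n},\sqrt{v_n})(\theta')$. This gives
$$\int|\nabla\sqrt{s_n}|^2dW\le2BD_n.\tag{15}$$
Up to a signed measure of norm at most $2\ell_n$,
$$\hat\nu_{n+1}-\hat\nu_n=\hat\nu_n(Q_n-I)+\nu_{n-1}Q_n(Q_{n+1}-Q_n).$$
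Test this against $\psi$ with $|\psi|\le1$. The first term equals $-\frac12\int\nabla s_n\nabla\psi\,dW_n$. The second is at most $C\delta_n\int s_n(\theta)|\nabla\psi|\,dW$ in absolute value. By (15) and Cauchy–Schwarz,
$$|(\hat\nu_{n+1}-\hat\nu_n)(\psi)|\le C(\sqrt{D_n}+\delta_n)\Big(\int s_n(\theta)|\nabla\psi|^2dW\Big)^{1/2}+2\ell_n.\tag{16}$$

Let $\bar s$ be the average of $s_r,\dots,s_t$. Put $\tilde s=s_t+s_r+\bar s$ and choose $\psi=(s_t-s_r)/\tilde s$, with $0/0=0$. Then $\psi=(x_1^2-x_2^2)/|x|^2$, where $x=(\sqrt{s_t},\sqrt{s_r},\sqrt{\bar s})$. It follows that $|x(\theta)|\,|\nabla\psi|\le4|\nabla x|$. Also $|\nabla\sqrt{\bar s}|^2$ is at most the average of the $|\nabla\sqrt{s_n}|^2$. Hence (15) gives
$$\sum_{n=r}^t\int s_n(\theta)|\nabla\psi|^2dW\le C\big(\mathcal D+(t-r)(D_r+D_t)\big).$$
Summing (16) shows that $(\hat\nu_t-\hat\nu_r)(\psi)$ obeys a bound of the same form.

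Finally, let $\Delta=\pi((s_t-s_r)\psi)=\pi(\tilde s\psi^2)$. Since $s_n\pi=\zeta_n\hat\nu_n$, Cauchy–Schwarz gives
$$\Delta\le(\hat\nu_t-\hat\nu_r)(\psi)+C\sqrt{(\eta_r+\eta_t)\Delta},\qquad\|\hat\nu_t-\hat\nu_r\|\le C\big(\sqrt\Delta+\sqrt{\eta_r}+\sqrt{\eta_t}\big).$$
These inequalities prove (14). ∎

### 6.3 The entropy production is finite

**Proposition 6.6.** *Almost surely on $\Omega_N$, $\sum D_n<\infty$. The numbers $N,K_0,K$ can be chosen so that $\mathbb P(\Omega_N\cap\mathcal A_\infty)$ is arbitrarily close to one.*

*Proof.* Let $\Xi$ denote any finite random variable that does not depend on $T$ and stays bounded in probability as $K\to\infty$, for fixed $N$ and $K_0$. Put $\epsilon_N=\sum_{n\ge N}\beta_n^2$. We shall prove that, on $\Omega_N$,
$$\sum_{n=N}^{T-1}\nu_n\big(\log(\zeta_{n+1}/\zeta_n)\big)\le\frac12\sum_{n=N+1}^TD_n+\Xi+C\epsilon_N\log K.\tag{17}$$

*Step 1: expansion.* By (5) and the definition of $\bar r_{n,i}$,
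$$a_{n+1}-a_n=\gamma_n\big(\xi_n-a_n/d+O(|a_n|^2)\big),\qquad\bar r_{n+1,i}-\bar r_{n,i}=\frac{\varphi^i(Y_{n+1},\cdot)}{N_n(i)+1}+O(e_n/n).\tag{18}$$
Put $k_{n,i}=\kappa_ie^{a_n(i)}/\zeta_n$, so that $k_{n,i}\bar r_{n,i}=\kappa_i+O(|a_n|+e_n)$. From $\log x\le x-1$ we obtain
$$\begin{aligned}
\log\frac{\zeta_{n+1}}{\zeta_n}\le{}&\sum_ik_{n,i}\Big(\gamma_n\bar r_{n,i}\,\xi_n(i)+\frac{\varphi^i(Y_{n+1},\cdot)}{N_n(i)+1}\Big)-\frac{\gamma_n}d\langle a_n,\kappa\rangle\\
&+C\big(\delta_n^2+\gamma_n|a_n|^2+\gamma_ne_n^2+e_n/n\big).
\end{aligned}$$
Integrate against $\nu_n$ and sum. By (11) and Lemmas 6.1 and 6.3, the second line contributes at most $\Xi+C\epsilon_N\log K$.

*Step 2: the noise.* Apply Lemma 6.2(b) with $\bar m_n=C\beta_n$. For $\xi_n(i)$, take $m_n=\gamma_nk_{n,i}\bar r_{n,i}\nu_n$ and $\alpha=1/8$. For $\varphi^i$, take $m_n=k_{n,i}\nu_n/(N_n(i)+1)$ and $\alpha=1/2$. In both cases, (13) gives
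$$\|m_{n+2}-m_n\|V_n^\alpha\le C\delta_n\big(\sqrt{D_{n+1}}+\delta_n+\delta_{n+1}+\ell_{n+1}+\ell_{n+2}\big)+C(\gamma_n-\gamma_{n+2})V_n^{1/8}.$$
By Young's inequality and (7), the noise contributes at most $\frac14\sum_{n\le T}D_n+\Xi$.

*Step 3: the drift.* It remains to bound $\mathcal T=\sum_{n=N}^{T-1}\gamma_n\langle a_n,\nu_n(\kappa)\rangle$. Put
$$\mu_n=\tfrac12\hat\nu_n(\kappa)=\tfrac12(\nu_{n-1}+\nu_n)(\kappa)+O(\ell_n).$$
The sequence $\gamma_na_n$ has bounded variation. So replacing $\nu_n(\kappa)$ by $\mu_n$ changes $\mathcal T$ by at most $\Xi$. In the rest of this step, sums run over $N<n<T$.

Define the smoothed sequence $\bar\mu_{N+1}=0$, $\bar\mu_{n+1}=\bar\mu_n+\gamma_n(\mu_n-\bar\mu_n)$. By (18),
$$\gamma_na_n=d\gamma_n\xi_n-d(a_{n+1}-a_n)+O(\gamma_n|a_n|^2).$$
Insert this into $\sum\gamma_n\langle a_n,\bar\mu_n\rangle$. The part containing $\xi_n$ is bounded by $\Xi$, by Lemma 6.2(b) and (7). Summation by parts turns the second part into $d\sum\gamma_n\langle a_{n+1},\mu_n-\bar\mu_n\rangle+O(1)$. Therefore
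$$|\mathcal T|\le\Xi+C\sum\gamma_n|a_n|\,|\mu_n-\bar\mu_n|.\tag{19}$$

The stage containing $N$ is finite and contributes at most $\Xi$. Consider a later stage, on which $1/(2L)<\gamma_n\le1/L$. There $\bar\mu_n$ is a convex combination of $\bar\mu_{n_*}$ and $\mu_{n_*},\dots,\mu_{n-1}$. By Jensen's inequality,
$$|\mu_n-\bar\mu_n|\le2\chi_n+C\varrho_n,\qquad\varrho_n^2=\frac1L\sum_{n_*\le r<n}e^{-(n-r)/(2L)}\|\hat\nu_n-\hat\nu_r\|^2.$$
Insert (14), and use $\sum_{l\ge1}e^{-l/(2L)}\le CL$ and $\sum_{l\ge1}le^{-l/(2L)}\le CL^2$. Summing within each of these stages, and then over the stages, gives
$$\sum\gamma_n\varrho_n^2\le C\sum(D_n+\delta_n^2+\ell_n+\gamma_n\eta_n).$$
Now apply Young's inequality in (19), together with Lemma 6.3 and (11). The result is
$$|\mathcal T|\le\frac14\sum_{n\le T}D_n+\Xi+C\epsilon_N\log K,$$
which completes the proof of (17).

*Step 4: conclusion.* Combining (12) and (17) and letting $T\to\infty$,
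$$\frac12\sum_{n>N}D_n+\log(K/B)\sum_{n>N}\ell_n\le\Xi+C\epsilon_N\log K.$$
This proves the first claim. It also shows that
$$\limsup_{K\to\infty}\mathbb E\Big[\mathbf 1_{\Omega_N}\sum_{n>N}\ell_n\Big]\le\mathbb E[1\wedge C\epsilon_N],$$
and the right side tends to $0$ as $N\to\infty$.

By (B4), $\int q(\theta_0,\theta')d\theta'>0$, except in the trivial case where $\pi$ is the point mass at $\theta_0$. Since $q_n\ge B^{-2}q$ eventually, some proposal is accepted a.s. Choosing $N$ large, then $K_0$, then $K$, proves the second claim. ∎

### 6.4 The ergodic theorem

Fix $N,K_0,K$, and condition on $\mathcal G_\infty$ within $\Omega_N$. Constants may now depend on $K$. By Proposition 6.6, it suffices to prove (4) a.s. on $\mathcal A_\infty$.

By (9) and $a_n\to0$, we have $\sum_n\pi(|\zeta_n-1|>x)<\infty$ for each $x>0$. Since $\nu_n\le K\pi$, Borel–Cantelli gives
$$\zeta_n(\theta_{n-1})\to1\quad\text{and}\quad\zeta_n(\theta_n)\to1\qquad\text{a.s. on }\mathcal A_\infty.\tag{20}$$

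**Lemma 6.7.** *Let $J_n$ be bounded antisymmetric functions on $\Theta^2$ with $\int J_n^2dW_n\le\sigma^2$. Put $F_n(\theta)=\int Q_n(\theta,d\theta')J_n(\theta,\theta')$ and*
$$\Phi_t=\sum_{n=N+1}^t\big(J_n(\theta_{n-1},\theta_n)-F_n(\theta_{n-1})\big),\qquad\Psi_t=\sum_{n=N+1}^t\big(J_n(\theta_{n-1},\theta_n)+F_n(\theta_n)\big).$$
*Then, for $x>0$,*
$$\mathbb P\Big(\mathcal A_T,\ \max_{t\le T}(|\Phi_t|+|\Psi_t|)>x\Big)\le\frac{CT\sigma^2}{x^2}+\frac{C\sigma}x\sum_{n=N+1}^T\sqrt{D_n}.$$

*Proof.* Stopped at the killing time, $\Phi$ is a martingale whose increments have second moments at most $\int v_n(\theta)J_n^2dS_n\le BK\sigma^2$. Doob's inequality applies.

For $\Psi$, reverse time. Under $\mathbb P(\cdot\cap\mathcal A_T)$, the sequence $\theta_T,\dots,\theta_N$ is Markov with initial measure $\nu_T$ and kernels
$$\tilde Q_n(\theta',d\theta)=Q_n(\theta',d\theta)\,v_n(\theta)/g_n(\theta').$$
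This follows by induction from $\nu_{n-1}(d\theta)Q_n(\theta,d\theta')(\zeta_nu_n/g_n)(\theta')=\nu_n(d\theta')\tilde Q_n(\theta',d\theta)$. Under the same measure, the law of $(\theta_{n-1},\theta_n)$ is at most $v_n(\theta)S_n$.

Define $\tilde F_n$ as $F_n$, with $\tilde Q_n$ in place of $Q_n$. By antisymmetry, the variables $J_n(\theta_{n-1},\theta_n)+\tilde F_n(\theta_n)$ are martingale differences in reversed time, with second moments at most $BK\sigma^2$. Each forward partial sum is a difference of two reversed ones, so Doob's inequality applies again. Finally,
$$\nu_n(|\tilde F_n-F_n|)\le\int|J_n|\,|v_n(\theta)-g_n(\theta')|\,dS_n\le2\sigma\sqrt{BKD_n},$$
and Markov's inequality completes the proof. ∎

Poisson's equation for $Q$ need not have a usable solution. The next lemma replaces it by an inequality at each dyadic time scale. Put $\mathcal E(y)=\frac12\int|\nabla y|^2dW=\pi(y(y-Qy))$.

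**Lemma 6.8.** *Let $\tilde h\in L^1(\pi)$ with $\pi(\tilde h)<0$. There are functions $y_j:\Theta\to[0,1]$ such that*
$$\sum_j2^j\mathcal E(y_j)<\infty,\qquad y_j\to0\ \ \pi\text{-a.e.},\qquad2^j(y_j-Qy_j)\ge\tilde h\ \ \pi\text{-a.e. on }\{y_j<1\}.$$

*Proof.* Let $y_j$ minimize $2^j\mathcal E(y)-2\pi(\tilde hy)$ over $0\le y\le1$. A minimizer exists by weak compactness and convexity. Perturbing $y_j$ in the directions $(1-y_j)\mathbf 1_A$ gives the third property.

The minimum value $z_j$ lies in $[-2\pi(|\tilde h|),0]$. Using $y_{j+1}$ as a competitor gives $z_j\le z_{j+1}-2^j\mathcal E(y_{j+1})$. Summing proves the first property.

By stationarity and the triangle inequality, $\int\pi(d\theta)Q^k(\theta,d\theta')|\nabla y_j|^2\le2k^2\mathcal E(y_j)$, which is summable in $j$. So $\nabla y_j\to0$ a.e. for each measure $\pi\otimes Q^k$. By (B4), the same holds for $\pi\otimes\pi$. Bounded convergence gives $y_j-\pi(y_j)\to0$ $\pi$-a.e. Since $z_j\le0$,
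$$0\le\pi(\tilde hy_j)=\pi(\tilde h)\pi(y_j)+o(1).$$
Hence $\pi(y_j)\to0$, which proves the second property. ∎

*Proof of (4).* Take $\tilde h$ and $y_j$ as in Lemma 6.8, and put $\sigma_j^2=2B\mathcal E(y_j)$. For any nonnegative square-summable sequence $(x_n)$,
$$\sum_j\sigma_j\sum_{n\le2^j}x_n<\infty.\tag{21}$$
Indeed, $2^{j/2}\sigma_j$ is square summable. So is $2^{-j/2}\sum_{n\le2^j}x_n$, because it is at most the convolution $\sum_{i\le j}2^{(i-j)/2}(\sum_{2^{i-1}<n\le2^i}x_n^2)^{1/2}$.

We apply Lemma 6.7 twice, with $T=2^j$ and $\sigma=\sigma_j$. In each case, (21), Proposition 6.6 and Borel–Cantelli show that $\max_{t\le2^j}(|\Phi_t|+|\Psi_t|)\to0$ as $j\to\infty$, a.s. on $\mathcal A_\infty$.

First take $J_n=\nabla y_j$, so that $F_n=Q_ny_j-y_j$. Then
$$\Phi_t+\Psi_t=(y_j+Q_ty_j)(\theta_t)-(y_j+Q_{N+1}y_j)(\theta_N)-\sum_{n=N+1}^{t-1}(Q_{n+1}-Q_n)y_j(\theta_n).$$
By (10), $\nu_n(|(Q_{n+1}-Q_n)y_j|)\le C\delta_n\sigma_j$. By (21), the last sum therefore tends to $0$ uniformly in $t\le2^j$. The term at $\theta_N$ tends to $0$ because $y_j\to0$ a.e. Since $Q_ty_j\ge0$, we conclude that, a.s. on $\mathcal A_\infty$,
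$$\max_{N\le t\le2^j}y_j(\theta_t)\to0.$$
For large $j$, the chain thus stays in $\{y_j<1\}$ from time $N$ to time $2^j$.

Next take $J_n=-(dW/dW_n)\nabla y_j$, so that $F_n=\zeta_n(y_j-Qy_j)$. For large $j$ and $2^{j-1}<t\le2^j$, Lemma 6.8 gives
$$\sum_{n=N+1}^t\big((\zeta_n\tilde h)(\theta_{n-1})+(\zeta_n\tilde h)(\theta_n)\big)\le2^j(\Psi_t-\Phi_t)=o(t).\tag{22}$$

Let $h\ge0$ be integrable. Take $\tilde h=h-z$ with $z>\pi(h)$. Then (20) and (22) give $\limsup t^{-1}\sum_{n\le t}h(\theta_n)\le z$. Taking $\tilde h=z-h$ with $z<\pi(h)$ gives $\liminf t^{-1}\sum_{n\le t}h(\theta_n)\ge z$. This proves (4) for $h\ge0$, and the general case follows by linearity.

*Convergence in total variation.* Since $\pi(|\zeta_n-1|)\to0$, equation (3) gives $\int\pi(d\theta)\|Q_n(\theta,\cdot)-Q(\theta,\cdot)\|\to0$. As $\nu_n\le K\pi$, it follows that $\|\nu_nQ_{n+1}\cdots Q_{n+k}-\nu_nQ^k\|\to0$ for each $k$. Moreover,
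$$\|\nu_nQ^k-\nu_n(\Theta)\pi\|\le K\int\pi(d\theta)\|Q^k(\theta,\cdot)-\pi\|.$$
For an irreducible aperiodic kernel, the integrand tends to $0$ $\pi$-a.e. as $k\to\infty$ (Tierney, 1994, Theorem 1). On $\Omega_N$ we therefore have
$$\limsup_n\|\mathbb P(\theta_n\in\cdot\mid\mathcal G_\infty)-\pi\|\le2\,\mathbb P(\mathcal A_\infty^c\mid\mathcal G_\infty).$$
The left side does not depend on $N,K_0,K$, so it vanishes a.s. by Proposition 6.6.

*The converse.* The densities $q_n$ and $q$ have the same zeros. So the sampler a.s. never enters a set $A$ with $\sum_{k\ge0}Q^k(\theta_0,A)=0$. If $\pi(A)>0$, then (4) fails for $h=\mathbf 1_A$. ∎

## 7. Proof of Proposition 4.1

The sequence $a_n$ is bounded, because $a_n(1)$ moves towards $0$ whenever $|a_n(1)|>\frac12\log2$. With $V$ constant, this is all that the proof of Lemma 6.2(a) needs. That decomposition, Azuma's inequality and Borel–Cantelli give, for every $T$,
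$$\max\Big\{\Big|\sum_{k=m}^n\gamma_k\xi_k\Big|:\ \sum_{k=m}^n\gamma_k\le T\Big\}\to0\qquad\text{a.s. as }m\to\infty.$$
Under this condition, a bounded stochastic approximation converges to the globally asymptotically stable point of its mean equation (Kushner and Clark, 1978). Hence $a_n\to0$.

Once both labels have appeared, $\zeta_n(\theta)=\exp((-1)^\theta a_n(1))$, so $\zeta_n\to1$ uniformly. Put $t_n=-\tanh a_n(1)$. Then $1/\zeta_n(\theta)\propto1+(-1)^\theta t_n$, and $|t_{n+1}-t_n|\sim\gamma_n/6$.

Condition on $\mathcal G_\infty$. Take $m$ so large that $|t_k|\le1/3$ and $|t_{k+1}-t_k|\ge\gamma_k/7$ for $k\ge m$. At step $k>m$, from $\theta\ge2$ with $\sigma=(-1)^\theta$, the chain moves left with probability $1/4$. It moves right with probability
$$\frac14\Big(\frac\theta{\theta+1}\Big)^2\,\frac{1-t_k\sigma}{1+t_k\sigma}.$$
Put $\sigma_k=(-1)^{\theta_k}$ and $l_k=(1-t_k^2)^{-1}\in[1,9/8]$. Then
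$$\begin{aligned}
\mathbb E[\sigma_k-\sigma_{k-1}\mid\theta_{k-1}]&=l_k(t_k-\sigma_{k-1})+O(1/\theta_{k-1}),\\
\mathbb E[\theta_k-\theta_{k-1}\mid\theta_{k-1}]&=\tfrac12t_kl_k(t_k-\sigma_{k-1})+O(1/\theta_{k-1}).
\end{aligned}$$
Define $x_m=0$ and $\Delta_k=x_k-x_{k-1}=l_k(t_k-x_{k-1})$, so that $|x_k|\le1/2$. The difference $\sigma_k-x_k$ follows a linear recursion with coefficient $|1-l_k|\le1/8$. It is driven by bounded martingale differences and by terms $O(1/\theta_{k-1})$. Solving this recursion gives
$$\theta_n=\theta_m+\frac12\sum_{k=m+1}^nt_k\Delta_k+M_n+O\Big(1+\sum_{k=m}^{n-1}\frac1{\theta_k}\Big),$$
where $M$ is a martingale with bounded increments and $M_m=0$.

Since $t_k=x_{k-1}+\Delta_k/l_k$,
$$t_k\Delta_k=\tfrac12(x_k^2-x_{k-1}^2)+\big(l_k^{-1}-\tfrac12\big)\Delta_k^2,\qquad|t_{k+1}-t_k|\le|\Delta_k|+|\Delta_{k+1}|.$$
Hence $\frac12\sum t_k\Delta_k\ge2c_0(n^{1-2\alpha}-m^{1-2\alpha})-C$ for a constant $c_0>0$.

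For large $m$, the event $\theta_m\ge m/2$ has positive probability. Given this event, Azuma's inequality shows that $|M_n|\le C\sqrt{n\log n}$ for all $n\ge m$ with probability at least $1/2$. Suppose that both events occur and that $\theta_k\ge c_0k^{1-2\alpha}$ for $m\le k<n$. Then
$$\theta_n\ge\frac m2+2c_0(n^{1-2\alpha}-m^{1-2\alpha})-C\sqrt{n\log n}-Cn^{2\alpha}\ge c_0n^{1-2\alpha}$$
for large $m$, because $2\alpha<1/2<1-2\alpha<1$. By induction, $\theta_n\to\infty$. ∎
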